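# Reduced Variance Nonconvex Optimization with an Arbitrary Modulus of Continuity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how many component gradients are needed to find an approximate stationary point of a nonconvex sum of $n$ functions whose gradients need not be Lipschitz. We assume that the gradient of the sum is Hölder continuous, and we allow the sampling noise to have any modulus of continuity. The complexity is given by an explicit series in this modulus. A nested reduced variance algorithm attains it, and no randomized method does better by more than a constant factor. For components with $\nu$-Hölder gradients, the leading term is the cost of optimizing a single function multiplied by $1$, $\log^2 n$ or $n^{1-1/(2\nu)}$, according as $\nu$ is below, at or above $1/2$. The known optimal factor $\sqrt n$ is the endpoint $\nu=1$.

**KEYWORDS:** Finite-Sum Optimization, Reduced Variance Stochastic Optimization, Hölder Continuity, Oracle Complexity

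## 1 INTRODUCTION

Training a network on a data buffer leads to the minimization of a nonconvex average $g=\frac1n\sum_i g_i$. In their work on deep reinforcement learning, Gao et al. [6] analyze a SAGA-type method for this problem when each $\nabla g_i$ is $L_i$-Lipschitz. Their main result, Theorem 4.2, states that limit points are almost surely stationary. It also bounds the expected squared gradient after $T$ iterations by $O((\sum_i\sqrt{L_i})^2\Delta/T)$, where $\Delta$ is the initial gap.

Faster rates are known under the same hypothesis. For a common Lipschitz constant $L$, accuracy $\epsilon$ takes $O(n+n^{2/3}L\Delta/\epsilon^2)$ gradients with SAGA [12]. SPIDER [5] and PAGE [9] take $O(n+\sqrt nL\Delta/\epsilon^2)$, and importance sampling replaces $L$ by the mean of the $L_i$ [13]. Peng, Tang and Jia [11] recently proved that $\sqrt n$ is optimal for individually smooth components. These results say nothing when the component gradients are not Lipschitz, and they degrade when the activation functions are steep.

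In this paper, we remove the Lipschitz hypothesis from the theorem of [6] and find the optimal rate without it. Suppose that $\nabla g$ is Hölder continuous with constant $L$ and exponent $\nu$, and that the sampling noise has modulus of continuity $\omega$. With $\rho=(\epsilon/L)^{1/\nu}$, we show that

$$
n+\frac{\Delta}{\epsilon\rho}\bigg[1+\Big(\sum_{\ell\ge0}2^{-\ell/2}\min\Big\{\sqrt n,\frac{\omega(2^\ell\rho)}{\epsilon}\Big\}\Big)^2\bigg] \tag{1}
$$

gradients are sufficient and necessary, up to factors that depend only on $\nu$. There is no logarithmic gap for any $\omega$.

The most relevant lower bounds are those of [2] for one smooth function, [1] for noise that is bounded or Lipschitz in mean square, and [11, 15] for finite sums with Lipschitz derivatives. From [2, 14] we take chains of hidden coordinates and random rotations. From [11] we take the idea of spreading a weak signal over all components and testing it with a flat gate. Two further ideas are needed. First, the usual chains have a Hölder constant that grows with their length, so we arrange the chain on a binary tree with one active node per height. Second, hiding a signal at one scale yields only the largest term of the series in (1). We hide signals at many scales along a common clock, and mask them so that one query is useful at only a bounded number of scales on average.

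On the algorithmic side, the rate $\epsilon^{-1-1/\nu}$ is known for a single function with Hölder gradient [3, 16]. Our algorithm combines the nested estimator of SNVRG [17], the normalized steps of [5], and the sample allocation of multilevel Monte Carlo [7, 8], where three regimes and a squared logarithm also appear in upper bounds. The main contribution is the proof that this combination is optimal. We know of no earlier matching bounds for Hölder finite sums or for general moduli.

Section 2 defines the problem and Section 3 gives the algorithm. Section 4 contains the main theorem, and Section 5 evaluates it in two cases. The two supporting lemmas are proved in the appendices.

## 2 PRELIMINARIES AND PROBLEM DEFINITION

This section introduces the oracle model and the measure of regularity that replaces Lipschitz continuity.

### 2.1 Finite-Sum Optimization

We consider the minimization problem for which the theorem of [6] is proved,

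$$
\min_{x\in\mathbb R^d}\ g(x)=\frac1n\sum_{i=1}^n g_i(x), \tag{2}
$$

with differentiable $g_i$ and initial point $x^0=0$.

**Definition 2.1 (Method).** *A query $(i,x)$ returns $g_i(x)$ and $\nabla g_i(x)$. A method chooses its queries and its output $\hat x$ as measurable functions of earlier answers and of a random seed. The output is $\epsilon$-stationary if $\mathbb E\|\nabla g(\hat x)\|\le\epsilon$.*

This is the notion of $\epsilon$-stationarity used in [6].

### 2.2 Moduli of Continuity

**Definition 2.2 (Modulus).** *A modulus is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing.*

Equivalently,

$$
\omega(t)\ge\omega(s)\min\{1,t/s\}\qquad\text{for all }s,t>0. \tag{3}
$$

Every positive, nondecreasing, concave function is a modulus. We do not require $\omega(0+)=0$.

**Definition 2.3 (Sampling Noise).** *Given sampling probabilities $p_i>0$, the noise of component $i$ is $\delta_i=\nabla g_i/(np_i)-\nabla g$. The noise has modulus $\omega$ if, for all $x\ne x'$,*

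$$
\sum_{i=1}^np_i\|\delta_i(x)-\delta_i(x')\|^2\le\omega(\|x-x'\|)^2 .
$$

### 2.3 Problem Definition

**Problem 1.** *Given the Hölder parameters of $\nabla g$, a modulus for the noise and a bound on the initial gap, find the least number of queries that guarantees an $\epsilon$-stationary output for (2) in every dimension.*

## 3 PROPOSED ALGORITHM

The algorithm takes a constant step length $\alpha$ and batch sizes $b_0,b_1,\dots$, which are selected in the next section. For $r\ge1$, let $\ell(r)$ be the largest $\ell$ such that $2^\ell$ divides $r$.

> **Algorithm 1** Nested reduced variance method
>
> **Input:** $\alpha$, $(b_\ell)$, $(p_i)$, $T$
>
> **for** $r=0$ to $T-1$ **do**
>
> 1. If $r=0$ or $b_{\ell(r)}\ge n$, set $G^r\leftarrow\nabla g(x^r)$.
> 2. Otherwise let $\ell=\ell(r)$, draw a list $\mathcal B$ of $b_\ell$ independent indices from $(p_i)$, and set
> $$G^r\leftarrow G^{r-2^\ell}+\frac1{b_\ell}\sum_{i\in\mathcal B}\frac{\nabla g_i(x^r)-\nabla g_i(x^{r-2^\ell})}{np_i}.$$
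> 3. Set $x^{r+1}\leftarrow x^r-\alpha G^r/\|G^r\|$, with no move if $G^r=0$.
>
> **return** $x^u$, with $u$ uniform on $\{0,\dots,T-1\}$

Thus $G^r$ contains at most one sampled difference for each binary digit of $r$, and only $O(\log T)$ vectors have to be stored.

## 4 CONVERGENCE ANALYSIS

In this section we bound the cost of Algorithm 1 and prove that it is optimal.

**Assumptions A.** We assume that

- **A1.** $\|\nabla g(x)-\nabla g(x')\|\le L\|x-x'\|^\nu$ for all $x,x'$, where $L>0$ and $\nu\in(0,1]$.
- **A2.** The sampling noise has modulus $\omega$.
- **A3.** $g(0)-\inf g\le\Delta$, where $\Delta>0$.

For an accuracy $\epsilon>0$, define

$$
\rho=\Big(\frac\epsilon L\Big)^{1/\nu},\qquad v_\ell=\min\Big\{\sqrt n,\frac{\omega(2^\ell\rho)}\epsilon\Big\},\qquad \mathcal D=\sum_{\ell\ge0}2^{-\ell/2}v_\ell .
$$

Then (1) is $\mathcal N(\epsilon):=n+\frac{\Delta}{\epsilon\rho}(1+\mathcal D^2)$. The first lemma controls the estimation error.

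**Lemma 4.1.** *Let A2 hold, and set*

$$
\alpha=4^{-1/\nu}\rho,\qquad b_\ell=\lceil16\,\mathcal D\,2^{\ell/2}v_\ell\rceil,\qquad T=\lceil4\Delta/(\alpha\epsilon)\rceil. \tag{4}
$$

*Then $\mathbb E\|G^r-\nabla g(x^r)\|^2\le\epsilon^2/16$ for every $r$.*

The second lemma supplies hard instances in normalized units.

**Lemma 4.2.** *For each $\nu\in(0,1]$ there are constants $0<c\le1\le C$ with the following property. Let $K\ge2$ and $1\le s_0<\dots<s_m\le K$ be powers of two. Let $a_0,\dots,a_m>0$ satisfy*

$$
a_{k+1}\ge4a_k,\qquad \frac{a_{k+1}}{s_{k+1}}\le\frac{a_k}{4s_k},\qquad a_m\le c\sqrt n, \tag{5}
$$

*and put $\Sigma=\sum_ka_k/\sqrt{s_k}$. There is a random instance of (2) such that, with $p_i=1/n$:*

*(a) $\nabla g$ is $\nu$-Hölder with constant $C$, and $g(0)-\inf g\le CK$;*

*(b) $\|\delta_i(x)-\delta_i(x')\|\le C\max_ka_k\min\{1,\|x-x'\|/s_k\}$ for all $i,x,x'$;*

*(c) every method with at most $cK(1+\Sigma^2)$ queries has $\|\nabla g(\hat x)\|>c$ with probability at least $9/10$.*

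Lemma 4.1 is proved in Appendix A and Lemma 4.2 in Appendix B. We now state the main result.

**Theorem 4.3.** *Let Assumptions A hold, and run Algorithm 1 with the parameters (4).*

1. *If $\hat x_j$ is the output for $\epsilon=2^{-j}$, then $\nabla g(\hat x_j)\to0$ almost surely. In particular, every limit point of $(\hat x_j)$ is almost surely stationary.*
2. *For every $\epsilon>0$, the output is $\epsilon$-stationary and the number of queries is at most $128\cdot4^{1/\nu}\mathcal N(\epsilon)$.*
3. *There are $c_\nu,C_\nu>0$, depending only on $\nu$, such that the following holds when $p_i=1/n$ and $\Delta\ge C_\nu\epsilon\rho$. Any method that is $\epsilon$-stationary on all instances satisfying Assumptions A needs at least $c_\nu\mathcal N(\epsilon)$ queries. This remains true if every individual $\delta_i$ is required to have modulus of continuity $\omega$.*

*Proof.* We begin with part 2. Let $E^r=G^r-\nabla g(x^r)$. If $G^r\neq0$, then $\langle\nabla g(x^r),G^r/\|G^r\|\rangle\ge\|\nabla g(x^r)\|-2\|E^r\|$. So A1 gives

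$$
g(x^{r+1})\le g(x^r)-\alpha\|\nabla g(x^r)\|+2\alpha\|E^r\|+L\alpha^{1+\nu}.
$$

This also holds when $G^r=0$. Summing over $r$ and using Lemma 4.1,

$$
\mathbb E\|\nabla g(x^u)\|\le\frac{\Delta}{\alpha T}+\frac\epsilon2+\frac\epsilon4\le\epsilon .
$$

At most $(T-1)/2^\ell$ iterations have $\ell(r)=\ell$, and each uses at most $2b_\ell$ queries. The total is therefore at most $n+(T-1)(4+32\mathcal D^2)$, which proves part 2. Part 1 follows because $\mathbb E\sum_j\|\nabla g(\hat x_j)\|<\infty$.

For part 3, we first show that more than $n/4$ queries are needed. In one dimension, let

$$
g_i(x)=\frac{L|x|^{1+\nu}}{2(1+\nu)}+n\xi x\,\mathbf 1\{i=i^*\},
$$

where the index $i^*$ and the number $\xi\in\{\pm2\epsilon\}$ are independent and uniform. Then A1 holds, each $\delta_i$ is constant, and the gap is at most $2\cdot4^{1/\nu}\epsilon\rho$. A method with at most $n/4$ queries misses $i^*$ with probability at least $3/4$. On that event its output is independent of $\xi$, so $\mathbb E|g'(\hat x)|\ge\frac34\cdot2\epsilon>\epsilon$.

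Next, take $c,C$ from Lemma 4.2 and put $\lambda=(2C/c)^{1/\nu}\rho$. Let $K$ be the largest power of two with $(2C/c)\epsilon\lambda K\le\Delta$. For large $C_\nu$ we have $K\ge2$, and $K$ is of order $\Delta/(\epsilon\rho)$.

We select scales by the lacunary construction of Oskolkov [10]. The sequence $v_\ell$ is nondecreasing and $2^{-\ell}v_\ell$ is nonincreasing. Set $\ell_0=0$, and let $\ell_{k+1}$ be the least $\ell\le\log_2K$ with

$$
v_\ell\ge4v_{\ell_k}\quad\text{and}\quad2^{-\ell}v_\ell\le\tfrac14\,2^{-\ell_k}v_{\ell_k}.
$$

Stop at $\ell_m$ when no such $\ell$ exists. These indices split $\{0,\dots,\log_2K\}$ into ranges, each beginning at some $\ell_k$.

One of the two conditions fails at the last index of each range. Hence either $v_\ell$ or $2^{-\ell}v_\ell$ varies by a factor of at most $4$ on that range. The sum of $2^{-\ell/2}v_\ell$ over the range is then at most a constant times its first or its last term. Consecutive terms of the series differ by a factor of at most $\sqrt2$, and the terms with $\ell\ge\log_2K$ sum to $O(\sqrt{n/K})$. Consequently,

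$$
\mathcal D=O\Big(\sum_k2^{-\ell_k/2}v_{\ell_k}+\sqrt{n/K}\Big). \tag{6}
$$

Apply Lemma 4.2 with $s_k=2^{\ell_k}$ and $a_k=cv_{\ell_k}/(2C)$, and replace $g_i(x)$ by $(2\epsilon/c)\lambda\,g_i(x/\lambda)$. The choices of $\lambda$ and $K$ give A1 and A3. Since $\lambda\ge\rho$, (b) and (3) show that over a distance $t$ each $\delta_i$ changes by at most

$$
\max_k\omega(\rho s_k)\min\{1,t/(\rho s_k)\}\le\omega(t).
$$

By (c), a method with at most $cK(1+\Sigma^2)$ queries has $\mathbb E\|\nabla g(\hat x)\|\ge\frac9{10}\cdot2\epsilon$ on average over the instance, and hence on some fixed instance.

A correct method therefore needs more than $\max\{n/4,\,cK(1+\Sigma^2)\}$ queries. By (6), $K\mathcal D^2$ is at most a constant times $K\Sigma^2+n$. This proves part 3. ∎

## 5 CASE STUDIES

We now evaluate the bound for specific moduli. Throughout, $\Delta/(\epsilon\rho)$ exceeds a constant depending on $\nu$.

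### 5.1 Case Study I: Hölder Components

**Corollary 5.1.** *Over finite sums in which every $\nabla g_i$ is $\nu$-Hölder with constant $L$, the optimal number of queries is, up to factors depending only on $\nu$,*

$$
n+\frac{\Delta L^{1/\nu}}{\epsilon^{1+1/\nu}}\times
\begin{cases}
1,&0<\nu<1/2,\\
\log^2(2n),&\nu=1/2,\\
n^{1-1/(2\nu)},&1/2<\nu\le1.
\end{cases}
$$

*Proof.* Such sums satisfy Assumptions A with uniform sampling and $\omega(t)=Lt^\nu$. Conversely, the hard instances for the constant $L/2$ and the modulus $Lt^\nu/2$ belong to this class. In both cases $v_\ell=\min\{\sqrt n,2^{\nu\ell}\}$, and summing the series gives the claim. ∎

For comparison, the usual variance calculation for a one-level recursion such as SPIDER gives a factor $\sqrt n$ for every $\nu$. Corollary 5.1 is smaller by a power of $n$ whenever $\nu<1$. For $\nu<1/2$, after one pass over the data, the sum costs only a constant times as much as a single function.

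The hypothesis of [6] is also covered. Take $p_i\propto L_i$, $\nu=1$, $L=\frac1n\sum_iL_i$ and $\omega(t)=Lt$. This gives $O(n+\sqrt nL\Delta/\epsilon^2)$, as in [13], whereas the coefficient $(\sum_i\sqrt{L_i})^2$ of [6] is at least $nL$.

### 5.2 Case Study II: A Smooth Sum of Rough Components

Let $\nu=1$. A constant modulus $\omega\equiv M$ gives the order $n+L\Delta\epsilon^{-2}(1+\min\{n,M^2/\epsilon^2\})$, the finite-sum counterpart of the $\epsilon^{-4}$ rate in [1]. For $\omega(t)=M\sqrt t$ with $M^2\le nL\epsilon$, the optimal order is

$$
n+\frac{L\Delta}{\epsilon^2}+\frac{M^2\Delta}{\epsilon^3}\log^2\frac{2nL\epsilon}{M^2}.
$$

This does not depend on the Lipschitz constants of the component gradients, even when they are finite.

The square root arises naturally from steep activations. For example, let $g_i(x)=\psi(x-i/n)$ on $\mathbb R$, where $\psi'$ is nondecreasing with values in $[0,1]$. Then $\sum_i|g_i'(x+t)-g_i'(x)|^2\le nt+1$. Under uniform sampling the noise therefore has modulus $\sqrt{t+1/n}$, however steep $\psi'$ is.

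## 6 CONCLUSION

In this paper, we extended the convergence theorem of [6] to Hölder gradients and an arbitrary noise modulus, and determined the optimal number of queries up to constants. The results concern the minimization problem (2), and the almost sure statement concerns the sequence of outputs. The algorithm uses $L$, $\nu$, $\omega$ and $\Delta$. The lower bound uses high dimension and measures the noise with uniform weights, although the method may sample as it likes.

## A PROOF OF LEMMA 4.1

The error $E^r$ vanishes when the full gradient is computed. Otherwise let $\ell=\ell(r)$, so that $b_\ell<n$. Since $\mathcal D\ge2^{-\ell/2}v_\ell$, we have $16v_\ell^2\le b_\ell<n$, and hence $\omega(2^\ell\rho)=\epsilon v_\ell$.

The points $x^r$ and $x^{r-2^\ell}$ are at most $2^\ell\rho$ apart. Given the past, $E^r-E^{r-2^\ell}$ is an average of $b_\ell$ independent centered vectors $\delta_i(x^r)-\delta_i(x^{r-2^\ell})$. Therefore

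$$
\mathbb E\|E^r\|^2\le\mathbb E\|E^{r-2^\ell}\|^2+\frac{\epsilon^2v_\ell^2}{b_\ell}\le\mathbb E\|E^{r-2^\ell}\|^2+\frac{\epsilon^2}{16}\cdot\frac{2^{-\ell/2}v_\ell}{\mathcal D}.
$$

The index $r-2^\ell$ is divisible by $2^{\ell+1}$. Iterating the inequality thus uses each level at most once, and the total is at most $\epsilon^2/16$. ∎

## B PROOF OF LEMMA 4.2

Here $C$ denotes constants that depend only on $\nu$. We often use $\min\{1,u\}\le u^\nu$. Note that (5) implies $s_{k+1}\ge16s_k$. Fix the following functions.

- $\eta$ is smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi=1-\eta$.
- $\sigma:\mathbb R\to[0,8]$ is smooth and nondecreasing. It vanishes on $(-\infty,\frac12]$, has slope $1$ on $[1,7]$, and is constant on $[8,\infty)$.
- $H_R\ge0$ is the Huber function: $H_R(0)=0$, and $\nabla H_R$ is the projection onto the ball of radius $R$.

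### B.1 Construction

The variable is $x=(\tau,y,\zeta)$. The scalar $\tau$ acts as a clock, $y=(y_0,\dots,y_m)$ has one block per scale, and $\zeta$ carries a chain of length $K$. The blocks $y_k$ and $\zeta$ lie in $\mathbb R^{d'}$, with $d'$ large. The parameters $R,c_0,A,B,R',\theta$ are fixed in B.2.

**Signal and noise.** Let $\mathcal I_k$ be the set of *cells* $(js_k,(j+1)s_k]$, $j\in\mathbb Z$, contained in $(-6K,6K]$. Let $\mathcal I_k^0$ consist of those contained in $(0,K]$. We call $k$ the *level* of these cells. For a cell $I$ of length $s$, let $\phi_I$ be the uniform quadratic B-spline whose support has $I$ as its middle third. We use these standard facts [4]:

- $\phi_I$ is nonnegative and $1/s$-Lipschitz, $\phi_I'$ is $2/s^2$-Lipschitz, and $\phi_I\ge\frac12$ on the closure of $I$.
- Its translates by $s\mathbb Z$ sum to $1$.
- Every $C^1$ piecewise quadratic $F$ with knots in $s\mathbb Z$ is a combination of these translates. The coefficient for the cell $(a,b]$ is $2F(\frac{a+b}2)-\frac12(F(a)+F(b))$.

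For $I\in\mathcal I_k$, put

$$
f_I(\tau,y)=\phi_I(\tau)\,\chi\big(\|y\|/(Rs_k)\big).
$$

Independently in each block $k$, draw a uniformly random orthonormal family. It has one vector $u_I$ for each $I\in\mathcal I_k^0$, and one vector for each pair $(i,I')$ of a component and a cell of any level. Denote the corresponding coordinates of $y_k$ by $Y_I$ and $X^k_{i,I'}$. Set $q_k=a_k/(\Sigma\sqrt{s_k})$, so that $\sum_kq_k=1$, and define

$$
S=\sum_k\sqrt{q_k}\sum_{I\in\mathcal I_k^0}f_IY_I,\qquad
Z_i=\sum_{k,k'}2^{-|k-k'|}a_{k'}\sum_{I'\in\mathcal I_{k'}}f_{I'}X^k_{i,I'} .
$$

**Gates.** For $I\in\mathcal I_k^0$ and $j\in\{1,\dots,K\}$, let

$$
\Theta_I=\eta\Big(\frac{8Y_I}{\sqrt{q_k}}\Big)\chi\Big(\frac{\|y_k\|}{2\sqrt{q_k}}\Big),\qquad
\Gamma_j=\eta\Big(3\sum_kq_k\Theta_{I_k(j)}\Big),
$$

where $I_k(j)$ is the cell of level $k$ that contains $j$.

**The tree.** Draw an independent uniform $d'\times K$ matrix $V$ with orthonormal columns, and put $z=\chi(\|\zeta\|/R')V^\top\zeta$. The *nodes* are the dyadic intervals $J=(a,b]\subseteq(0,K]$ of length $2^\ell\ge1$. Such a node has height $\ell$, midpoint $t_J$ and scale

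$$
h_J=h_\ell:=2^{\ell/(1+\nu/2)}.
$$

For a leaf $J=(j-1,j]$, set $P_J=c_0\Gamma_j\,\sigma(z_j+3)$. For any other node, with left and right halves $J^-$ and $J^+$, set

$$
P_J=h_J\Big[\sigma\Big(\frac{z_{t_J}}{h_J}\Big)+\sigma\Big(\frac{z_b}{h_J}\Big)\Big],\qquad
\beta_J=\chi\Big(\frac{z_{t_J}}{h_J}\Big),\qquad
\gamma_J=\eta\Big(\frac{z_{t_J}}{2h_J}\Big).
$$

For every node, let

$$
W_J=B\Big(\frac{h_J}2+\sum_{J':\,t_{J'}<t_J}h_{J'}\Big)+A\Big(t_J-\sqrt{h_J^2+(\tau-t_J)^2}\Big).
$$

Define $Q_J=W_J+P_J$ at the leaves, and elsewhere

$$
Q_J=W_J+P_J+\beta_J(Q_{J^-}-W_J)+\gamma_J(Q_{J^+}-W_J). \tag{7}
$$

Write $Q=Q_{(0,K]}$. With $(\cdot)_-$ denoting the entrywise negative part, the components are

$$
g_i=-Q-S-Z_i+H_1\big((z+\mathbf 1)_-\big)+H_R(y)+\theta H_{R'}(\zeta). \tag{8}
$$

### B.2 Parameters and Regularity

**Signal and noise.** The derivative of $S$ in the direction $y/\|y\|$ is at most $C\sum_k\sqrt{q_k}\|y_k\|/\|y\|\le C$ in absolute value, uniformly in $R$. Fix $R$ at least $2$ larger than this bound.

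Consider a function $F=\sum_{I\in\mathcal I_k}f_I\langle e_I,y\rangle$ with $\|e_I\|\le1$. At most three terms are nonzero at any point, and all vanish for $\|y\|\ge2Rs_k$. Writing $t=\|x-x'\|$, we obtain

$$
|F|\le Cs_k,\qquad\|\nabla F\|\le C,\qquad\|\nabla F(x)-\nabla F(x')\|\le C\min\{1,t/s_k\}. \tag{9}
$$

So $\nabla Z_i$ changes by at most $C\sum_ka_k\min\{1,t/s_k\}$. By (5), this sum is at most three times its largest term. Since $\delta_i=\nabla\bar Z-\nabla Z_i$, where $\bar Z=\frac1n\sum_iZ_i$, this proves (b).

The linear form $\frac1n\sum_iX^k_{i,I'}$ has norm $n^{-1/2}$. Hence $\|\nabla\bar Z\|\le Ca_m/\sqrt n\le\frac1{100}$ if $c$ is small. By (9), $S$ and $\bar Z$ are bounded by $CK$, and their gradients change by at most $C\sum_k(t/s_k)^\nu\le Ct^\nu$.

**Gates.** The function $q_k\Theta_I$ depends only on $y_k$, with gradient at most $C\sqrt{q_k}$ and Hessian at most $C$. So the first two derivatives of $\Gamma_j$ are bounded by $C$. Fix $c_0\in(0,\frac1{100}]$ with $8c_0\|\nabla\Gamma_j\|\le\frac1{100}$. Also fix $A$ so that $A/\sqrt5\ge1+|\partial_\tau(S+\bar Z)|$ whenever $\|y\|\le R$. A constant suffices, because there $|\partial_\tau S|\le C\sum_kR/s_k$.

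**Monotonicity of the tree.** At every point, one of $\beta_J,\gamma_J$ vanishes together with all its derivatives. So $Q_J-P_J$ is a convex combination of $W_J$, $Q_{J^-}$ and $Q_{J^+}$. Since $0\le P_J\le16h_J$, induction gives

$$
\min_{J'\subseteq J}W_{J'}\le Q_J\le\max_{J'\subseteq J}W_{J'}+Ch_J, \tag{10}
$$

with $C$ independent of $B$.

The map $t\mapsto t-|\tau-t|$ is nondecreasing. Therefore $W_{J'}\le W_J-(B/2-A)h_J$ for $J'\subseteq J^-$, and $W_{J'}\ge W_J+(B/2-A)h_J$ for $J'\subseteq J^+$. Fix $B$ large enough that (10) gives $Q_{J^-}\le W_J\le Q_{J^+}$.

Let $\pi_J$ be the product, along the path from the root to $J$, of a factor $\beta$ for each left turn and $\gamma$ for each right turn. When (7) is differentiated in $z_j$, the terms containing derivatives of $\beta_J$ and $\gamma_J$ are nonnegative. Hence

$$
\partial_{z_j}Q\ge\sum_J\pi_J\,\partial_{z_j}P_J\ge0. \tag{11}
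$$

**Regularity of the tree.** Regard $Q$ as a function of $(\tau,y,z)$. Unrolling (7) gives

$$
Q=\sum_J\pi_J\big(W_J-W_{\mathrm{parent}(J)}+P_J\big),
$$

where the parent term is omitted at the root. At any point, at most one node of each height has a nonzero $\pi_J$ or a nonzero derivative of $\pi_J$. In particular, $\|\nabla_yQ\|\le\frac1{100}$.

Let $J$ have height $\ell$, and let $e\in\{0,1,2\}$. The derivatives of $\pi_J$ of order $e$ are at most $Ch_\ell^{-e}$, because the scales of its factors grow geometrically. The scales in a subtree of height $\ell$ sum to $\sum_{j\le\ell}2^{\ell-j}h_j\le C2^\ell$. Together with $h_\ell\le2^\ell$, this bounds the derivatives of order $e$ of the bracket by $C2^\ell h_\ell^{-e}$. Since $2^\ell/h_\ell=h_\ell^{\nu/2}$, we get $\|\nabla Q\|\le CK$. Moreover, over a distance $t$, $\nabla Q$ changes by at most

$$
C\sum_\ell h_\ell^{\nu/2}\min\{1,t/h_\ell\}\le Ct^\nu\sum_\ell h_\ell^{-\nu/2}\le Ct^\nu .
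$$

**Remaining terms.** The gradients of $H_1((z+\mathbf 1)_-)$ and $H_R(y)$ are bounded and Lipschitz, hence $\nu$-Hölder. The Jacobian of $\zeta\mapsto z$ is bounded by $C$ and changes by at most $C\min\{1,t/R'\}$. So there is a constant $C_1$, independent of $R'$, such that the terms of (8) other than the last have total $\zeta$-gradient at most $C_1K-1$.

Put $\theta=C_1K/R'$, and choose $R'\ge K^{1/\nu}$ so large that $4K\theta\le c_0/2$. The variation of the Jacobian and the last term of (8) then add at most $CK\min\{1,t/R'\}\le Ct^\nu$ to the change of $\nabla g$.

Finally, (10) gives $Q\le CK$ everywhere and $Q(0)\ge-CK$. The Huber terms are nonnegative and vanish at $0$. This proves (a).

### B.3 Small Gradients Occur Only at the End of the Chain

**Lemma B.1.** *If $\|\nabla g(x)\|\le c_0/4$, then $z_{K-1}>4$.*

*Proof.* The choices of $R$ and $\theta$ force $\|y\|<R$ and $\|\zeta\|<R'$. In this region $f_I=\phi_I(\tau)$, $z=V^\top\zeta$, and

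$$
-V^\top\nabla_\zeta g=\nabla_zQ+(\nabla H_1)\big((z+\mathbf 1)_-\big)-\theta z .
$$

On the coordinates with $z_j<-1$, all three terms are nonnegative. If some $z_j<-2$, the middle term has norm $1$, which is impossible. So all $z_j\ge-2$. The same formula shows that

$$
\text{no index }j\text{ has both }z_j\le4K\text{ and }\partial_{z_j}Q\ge c_0. \tag{12}
$$

Descend from the root. At an internal node with $\pi_J=1$, (11) and (12) exclude $z_{t_J}\in[h_J,4h_J]$. If $z_{t_J}<h_J$, then $\beta_J=1$ and we turn left. If $z_{t_J}>4h_J$, then $\gamma_J=1$ and we turn right. We reach a leaf $(j-1,j]$, and $Q$ equals $W_{(j-1,j]}$ plus the sum of the $P_J$ along the path.

If $\tau\notin[j-1,j]$, then $|\partial_\tau Q|\ge A/\sqrt5$, and so $|\partial_\tau g|\ge1$. Hence $\tau\in[j-1,j]$, and $\phi_{I_k(j)}(\tau)\ge\frac12$ for all $k$.

Put $y_k^*=\sqrt{q_k}\sum_{I\in\mathcal I_k^0}\phi_I(\tau)u_I$. Then $\nabla_yg=y-y^*-\nabla_yQ-\nabla_y\bar Z$, so $\|y-y^*\|\le\frac3{100}$. The levels with $\|y_k-y_k^*\|>\sqrt{q_k}/4$ therefore have total weight $\sum q_k<\frac13$. At all other levels, $Y_{I_k(j)}\ge\sqrt{q_k}/4$ and $\|y_k\|\le2\sqrt{q_k}$, so $\Theta_{I_k(j)}=1$. Thus $\Gamma_j=1$.

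Suppose that $j<K$. Then $j$ is the midpoint of the last node at which we turned left, say of height $\ell^*$, and it is the right endpoint of all later nodes on the path. We have $-2\le z_j<h_{\ell^*}$. If $z_j\le4$, the leaf gives $\partial_{z_j}Q\ge c_0$. Otherwise $h_\ell\le z_j<2h_\ell$ for some $1\le\ell<\ell^*$, and the node of height $\ell$ gives $\partial_{z_j}Q\ge1$. Both cases contradict (12).

So $j=K$, and the last turn was a right turn at the midpoint $K-1$. ∎

### B.4 Queries Stay Near the Span of Earlier Responses

Let $\xi$ be one of the blocks $y_k$ or $\zeta$, and let $U$ be the matrix of its random orthonormal family. Each $g_i$ is a fixed function of $\tau$, of the squared norms of the blocks, and of the coordinate vectors $U^\top\xi$. Call its partial gradient with respect to $U^\top\xi$ the *response* $w$ in that block. The actual gradient in the block is $Uw$ plus a multiple of $\xi$.

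**Lemma B.2.** *Fix $N$ and $\kappa\in(0,1)$, and let $d'$ be large enough. For any method with $N$ queries, the following holds with probability at least $9/10$. At every query and at the output, in every block, $U^\top\xi$ is within distance $\kappa\|\xi\|$ of the span of the earlier responses in that block.*

*Proof.* Fix the seed. Strengthen the oracle so that it reveals first all the vectors $U^\top\xi$, which determine the responses, and then all the vectors $Uw$. In each block, let $\mathcal S$ be the span of the earlier vectors $\xi$ and $Uw$.

Given the history, the joint law of the matrices is invariant under blockwise orthogonal maps that fix each $\mathcal S$ pointwise. This follows by induction. The vector $U^\top\xi$ is unchanged by maps that fix $\xi$. The vector $Uw$ is equivariant, so conditioning on it preserves invariance under the maps that fix its value.

Whenever a new $\xi$ is not in $\mathcal S$, record the unit vector $e$ along its component orthogonal to $\mathcal S$. If $U$ has $M$ columns, invariance gives $\mathbb E\|U^\top e\|^2\le M/(d'-2N)$. The recorded vectors form a matrix $E$ with at most $N+1$ orthonormal columns. By Markov's inequality, for large $d'$ we have $\|U^\top E\|\le\kappa/2$ in all blocks with probability at least $9/10$.

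Each $\xi$ can be written as $Eb+Uw'$, with $w'$ in the span of the earlier responses. Projecting off the range of $U$ gives $\|\xi\|\ge\|b\|/2$. Hence $\|U^\top\xi-w'\|=\|U^\top Eb\|\le\kappa\|\xi\|$. ∎

### B.5 Each Query Serves Few Scales

Fix a component $i$ and any $N_i$ points at which it is queried. For $I\in\mathcal I_k^0$, let $\iota_i(I)$ be the least value of $\sum_{I'}\lambda_{I'}^2$ over coefficients such that

$$
a_kf_I=\sum_{k'}2^{-|k-k'|}a_{k'}\sum_{I'\in\mathcal I_{k'}}\lambda_{I'}f_{I'}\quad\text{at all }N_i\text{ points.} \tag{13}
$$

This measures how hard it is for the noise to imitate the signal of $I$ at those points. Taking $\lambda_I=1$ and all other coefficients zero shows that $\iota_i(I)\le1$.

**Lemma B.3.** $\sum_k\sum_{I\in\mathcal I_k^0}\iota_i(I)\le CN_i$.

*Proof.* Distances in this proof refer to the clock coordinate. If $\phi_I$ vanishes at all the points, then $\iota_i(I)=0$. For each remaining cell, fix a point with clock value $\tau_I$ such that $\phi_I(\tau_I)\ne0$. For an integer $\mu\ge1$, call such a cell of level $k$ *$\mu$-irregular* if one of the following holds:

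1. $k<\mu$ or $k>m-\mu$;
2. some point lies at a distance in $(s_{k-\mu},4s_{k+\mu}]$ from $\tau_I$;
3. some point within $s_{k-\mu}$ of $\tau_I$ has $Rs_{k-\mu}<\|y\|<2Rs_{k+\mu}$.

We claim that at most $C\mu N_i$ cells are $\mu$-irregular. In cases 1 and 3, each point accounts for at most $2\mu+1$ levels and for a bounded number of cells per level.

In case 2, consider the gaps between consecutive clock values on the way from $\tau_I$ to the point in question. Keep those whose nearer endpoint is within $s_{k-\mu}$ of $\tau_I$. Each has length at most $4s_{k+\mu}$, and their total length is at least $s_{k-\mu}$. Charge $\min\{1,l/s_{k-\mu}\}$ to each such gap of length $l$, so that the cell pays at least $1$. A given gap is charged by a bounded number of cells per level, and only when $4s_{k+\mu}\ge l$. After the first $2\mu+1$ such levels, the charges decay geometrically. Each of the fewer than $N_i$ gaps thus receives at most $C\mu$. This proves the claim.

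Now suppose that $I$ is not $\mu$-irregular, and let $\mathcal T=[\tau_I-s_{k-\mu},\tau_I+s_{k-\mu}]$. Expand the constant $\phi_I(\tau_I)$ in splines of level $k+\mu$, and expand $\phi_I-\phi_I(\tau_I)$ in splines of level $k-\mu$. Keep only the boundedly many splines whose supports meet $\mathcal T$. Their coefficients are at most $1$ at the coarse level and at most $Cs_{k-\mu}/s_k$ at the fine level, in absolute value.

The resulting identity for $\phi_I$ holds on $\mathcal T$. All the splines involved, including $\phi_I$, are supported within $4s_{k+\mu}$ of $\tau_I$. So their cells belong to our families, and, as case 2 fails, they vanish at all points outside $\mathcal T$. As case 3 fails, the cutoffs of levels $k-\mu$, $k$ and $k+\mu$ agree at each point in $\mathcal T$. We obtain a solution of (13). By (5), its nonzero coefficients are bounded by

$$
\frac{2^\mu a_k}{a_{k+\mu}}\le2^{-\mu}\qquad\text{and}\qquad C\,2^\mu\frac{a_ks_{k-\mu}}{a_{k-\mu}s_k}\le C2^{-\mu}.
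$$

Hence $\iota_i(I)\le C4^{-\mu}$. Group the cells by the least $\mu$ for which they are irregular. The total is at most $C\sum_{\mu\ge1}4^{-(\mu-1)}\mu N_i\le CN_i$. ∎

### B.6 Completion of the Proof

Consider a method with $N\le K(1+\Sigma^2)$ queries. Apply Lemma B.2 with $\kappa=\min\{\frac1{128},\frac1{8R'}\}$, and work on its event. Suppose that $\|\nabla g(\hat x)\|\le c_0/4$.

**Every gate but the last must be passed.** Suppose that the responses so far in the block $\zeta$ are supported on the coordinates smaller than $j$. At the next point, $|z_{j'}|\le2R'\kappa<\frac12$ for all $j'\ge j$. In this range $z_{j'}$ affects (8) only through the leaf $(j'-1,j']$. For $j'>j$, the weight $\pi$ of that leaf contains the factor $\gamma$ with midpoint $j'-1$, which vanishes. So the new response can add only the coordinate $j$, and only if $\Gamma_j>0$.

By Lemma B.1, the output has $z_{K-1}>4$. It follows that $N\ge K-1$, and that for each $j<K$ some query has $\Gamma_j>0$.

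Say that a query *opens* $I\in\mathcal I_k^0$ if $Y_I>\|y_k\|/32$. This is necessary for $\Theta_I$ or $\partial\Theta_I/\partial Y_I$ to be nonzero. If $\Gamma_j>0$, the opened cells containing $j$ have total weight $\sum q_k>\frac13$. Summing over $j<K$,

$$
\sum_k\ \sum_{I\in\mathcal I_k^0\text{ opened}}q_ks_k\ge\frac{K-1}3. \tag{14}
$$

**Opening a cell is expensive.** Let $I\in\mathcal I_k^0$ be opened at some query. For each $i$, take a minimizer $\lambda^i$ in (13) for all the queries made to component $i$ during the run. In the coordinate space of block $k$, let $e_I$ be the unit vector of $Y_I$. Let $\Lambda$ have the entry $-(\sqrt{q_k}/a_k)\lambda^i_{I'}$ at $X^k_{i,I'}$ and zeros elsewhere. Then

$$
\|\Lambda\|^2=\frac{q_k}{a_k^2}\sum_i\iota_i(I).
$$

A response in block $k$ has two parts. The part from $S+Z_i$ is orthogonal to $e_I+\Lambda$, by (13). The part from the gates is supported on the $Y$-coordinates of the cells opened by that query. So $e_I+\Lambda$ is orthogonal to all responses that precede the first opening of $I$. At that query, Lemma B.2 gives

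$$
\frac{\|y_k\|}{32}<Y_I\le\big(\|\Lambda\|+\kappa(1+\|\Lambda\|)\big)\|y_k\| .
$$

This forces $\|\Lambda\|\ge\frac1{64}$. Since $a_k^2/q_k=\Sigma^2q_ks_k$, we conclude that

$$
\sum_i\iota_i(I)\ge2^{-12}\,\Sigma^2q_ks_k .
$$

Sum this over the opened cells. Lemma B.3 and (14) give $CN\ge\Sigma^2(K-1)$. Together with $N\ge K-1\ge K/2$, this shows that $N>cK(1+\Sigma^2)$ for a sufficiently small $c\le c_0/4$.

Therefore a method with at most $cK(1+\Sigma^2)$ queries has $\|\nabla g(\hat x)\|>c$ on the event of Lemma B.2. This proves (c) and completes the proof of Lemma 4.2. ∎
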